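# When capacity is free in online bin packing with delay and holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online bin packing with delay and holding costs, no deterministic algorithm has competitive ratio below 2, even with bins of unlimited capacity. We ask for which delay costs the ratio 2 survives the capacity constraint. Suppose that items are assigned on arrival, holding is free, and each item collects delay at a constant positive rate determined by its size. We prove that the optimal deterministic ratio is 2 if and only if the rate is proportional to the size, for sizes below the capacity. For proportional rates, an algorithm with a single open bin attains 2 under any linear holding cost, improving the previous bound of 3. For arbitrary delay costs, the optimal deterministic ratio is $2+\sqrt2$ with one open bin, and lies between 3.155 and 3.163 with any fixed number $k\ge2$ of open bins.

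Keywords: competitive analysis, online algorithm, bin packing, TCP acknowledgement, bounded space

## 1. Introduction

A depot that ships goods in containers must decide where to put each arriving item, and when to send each container away. Ahlroth, Schumacher and Orponen [1] modelled this as online bin packing with three costs. Every bin has an *opening cost*, items collect *delay costs* until their bin is released, and open bins collect *holding costs*.

With unlimited capacity only the timing matters. This is the *TCP acknowledgement problem*, whose optimal deterministic competitive ratio is 2 [2]. With capacities, the ratios obtained in [1] are 7 in general, 4 without holding costs, and 3 for *bilinear* delay costs, which are proportional to both item size and waiting time.

We ask for which delay costs the capacity constraint is *free*, meaning that the ratio 2 is still attainable. Consider the case where holding is free and an item of size $s$ collects delay at a constant rate $\varphi(s)>0$. The answer turns out to be exactly the bilinear class singled out in [1]. For every rate function that is not proportional to $s$ on $(0,1)$, all deterministic algorithms have ratio bounded away from 2 (Theorem 5.3). This includes the standard cost $\varphi\equiv1$, and answers the question in [1] of whether capacities can raise the lower bound.

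For bilinear costs and any holding rate, Next-Fit with a new release rule has ratio 2 (Theorem 3.4). Next-Fit alone loses a factor of 2, and so does the timing decision alone, so these two losses do not accumulate at all. The result extends to delay costs that are proportional to size and convex in time.

Since one open bin is enough here, we also ask what few open bins can achieve under arbitrary delay costs. With one bin, the same rule with another parameter has ratio $2+\sqrt2$, which is optimal among deterministic algorithms. Two bins give a ratio below 3.163, and no fixed number of bins gives 3.155. Both algorithms improve the bounds 7 and 4 of [1], which were obtained with no limit on open bins.

The closest later work lets items wait unpacked until a bin is sent. In that more permissive model, Azar et al. [3] obtained ratio 3.951 for general delays, and Epstein [4] improved this to 3.1551. We borrow their use of phases in Section 4. Lu, Ren and Liu [5] charge each bin the longest wait of its items, which is the cost of [1] without item delays. They give deterministic ratios $1+\sqrt3$ in polynomial time and $(3+\sqrt5)/2$ without a time limit, and a randomised Next-Fit algorithm of ratio 2. They obtain deterministic ratio 2 when all items have equal size [6]. Theorem 3.4 gives this ratio for arbitrary sizes as a special case.

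Section 2 fixes the model. Sections 3 and 4 analyse the algorithms with one and two open bins. Section 5 proves the lower bounds, and Section 6 collects the results in Table 1. Appendix A shows that additive constants do not affect the lower bounds.

## 2. The model

We use the model of [1], with capacity and opening cost scaled to 1. Items $1,\dots,n$ have sizes $s_j\in(0,1]$ and arrival times $a_1\le\dots\le a_n$. They are presented one at a time, and each must be put irrevocably into an open or new bin on arrival. Every bin is eventually *released*, after which it accepts no items. We book the opening cost at the release.

An item is *pending* until its bin is released. If item $j$ is pending for time $t$, it costs $D_j(t)$, where $D_j$ is continuous and non-decreasing and $D_j(0)=0$. A bin that is open for time $t$ costs $ht$, where $h\ge0$. We assume that $h>0$ or that every $D_j$ eventually exceeds 1. Delay and holding costs together are called *waiting costs*. Two families of delay costs are of special interest:

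- *Proportional convex costs:* $D_j(t)=s_j\,g(t)$ for a common convex function $g$. The bilinear case is $g(t)=dt$ with $d\ge0$.
- *Costs with rate function $\varphi$:* $D_j(t)=\varphi(s_j)\,t$ for a function $\varphi:(0,1]\to(0,\infty)$.

All algorithms are deterministic. An algorithm is *$R$-competitive* if $\mathrm{ALG}\le R\cdot\mathrm{OPT}$ on every instance. It is *$k$-bounded* if it never has more than $k$ open bins; it may release a bin after seeing an item and before placing it. Our algorithms observe only the costs accrued so far. Our lower bounds also hold for algorithms that know the delay functions.

Fix an optimal solution with $N^*$ bins and waiting cost $W^*$, so that $\mathrm{OPT}=N^*+W^*$. We may assume that it releases each bin immediately after placing the last item $j$ of that bin. We then say that OPT *releases at* $j$. *Gap* $j$ is the time between $a_j$ and $a_{j+1}$, with $a_{n+1}=\infty$. Let $V_j$ be the total size pending in OPT after item $j$ has been processed, and hence throughout gap $j$. Then $V_0=V_n=0$.

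## 3. Hourglass algorithm

The algorithm FROB of [1] runs Next-Fit and allows every bin a waiting cost of 1. Take $h=0$ and bilinear costs, and repeat the burst of sizes $\frac12,\varepsilon,\frac12$ at long intervals. FROB pays 3 per burst. As $\varepsilon\to0$, OPT pays about 1 per burst, since it can set the small items aside. This suggests that a bin should wait only briefly if its predecessor did.

**Definition 3.1.** *Let $0<\theta\le1$. Hourglass$(\theta)$ keeps at most one bin open. Bin $i$ receives the budget $\theta-x_{i-1}$, where $x_{i-1}$ is the part of its own budget that bin $i-1$ left unused, and $x_0=0$. Bin $i$ is released as soon as*

- *its waiting cost reaches its budget, or*
- *an item arrives that does not fit into it.*

*An item that does not fit, or finds no open bin, opens the next bin.*

One may picture an hourglass holding $\theta$ units of sand, which runs as waiting costs accrue and is turned over for every new bin. A bin with budget zero is released right after its first item.

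### 3.1. Properties of Hourglass

Let the algorithm use $N$ bins. Bin $i$ holds a block $I_i$ of consecutive items, has load $l_i$ and waiting cost $c_i$, and is open during an interval $T_i$. This interval is covered by the gaps $j\in I_i$, and different intervals have disjoint interiors. By definition, $c_i\ge0$, $x_i\ge0$ and

$$x_{i-1}+c_i+x_i=\theta. \tag{1}$$

If $x_i>0$, then bin $i$ was released because an item did not fit, so $l_i+l_{i+1}>1$. In particular $x_N=0$. Write $C=\sum_i c_i$ and $X=\sum_i x_i$.

**Lemma 3.2.** *The cost of Hourglass$(\theta)$ is $(1+1/\theta)\,C+(2/\theta)\,X$.*

*Proof.* The cost is $N+C$, and summing (1) gives $N\theta=C+2X$. □

The next lemma follows the pending load of OPT modulo the capacity, a device familiar from lot-sizing with constant batches [7].

**Lemma 3.3.** *There is a set $S$ of at most $N^*$ bins of Hourglass such that:*

(a) *if $x_i>0$, then $i\in S$ or $i+1\in S$;*

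(b) *if $i\notin S$ and $j\in I_i$, then $V_j$ is at least the load of bin $i$ after it receives item $j$.*

*Proof.* Let $r_j=1$ if OPT releases at $j$, and $r_j=0$ otherwise. Then $V_j\ge V_{j-1}+s_j-r_j$. Define

$$y_j=r_j+\lfloor V_j\rfloor-\lfloor V_{j-1}\rfloor,\qquad U_j=V_j-\lfloor V_j\rfloor\in[0,1).$$

The $y_j$ are non-negative integers with sum $N^*$, and

$$U_j\ge U_{j-1}+s_j-y_j. \tag{2}$$

Let $S$ consist of the bins that contain an item $j$ with $y_j\ge1$. Then $|S|\le N^*$.

If $i\notin S$, summing (2) over the items of $I_i$ up to $j$ shows that $U_j$ is at least their total size. Since $V_j\ge U_j$, this proves (b). If neither $i$ nor $i+1$ is in $S$, summing (2) over both bins gives $l_i+l_{i+1}<1$. Hence $x_i=0$, which proves (a). □

### 3.2. Bounds on the competitive ratio of Hourglass

**Theorem 3.4.** *For proportional convex delay costs and any $h\ge0$, Hourglass$(1)$ is 2-competitive.*

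*Proof.* We first show that OPT has waiting cost at least $c_i$ during $T_i$ for every $i\notin S$.

Fix a time $t\in T_i$ in gap $j\in I_i$. Let $A$ and $O$ be the sets of items pending in Hourglass and in OPT. By Lemma 3.3(b), $O$ has at least the total size of $A$. In particular OPT has an open bin, so it pays at least the same holding rate.

Item $q$ collects delay at rate $g'(t-a_q)\ge0$ per unit of size, where $g'$ is the right derivative. By convexity, this rate is non-increasing in $q$. Now $A$ is a suffix of $1,\dots,j$, so every item of $O\setminus A$ precedes every item of $A\setminus O$. Moreover $O\setminus A$ has at least the total size of $A\setminus O$. So OPT also pays at least the same delay rate. Integrating over $T_i$ proves the assertion, and therefore $\sum_{i\notin S}c_i\le W^*$.

By Lemma 3.3(a), every positive $x_i$ occurs in equation (1) for some bin of $S$. Thus

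$$C+X\le\sum_{i\in S}(x_{i-1}+c_i+x_i)+\sum_{i\notin S}c_i\le N^*+W^*.$$

By Lemma 3.2 the algorithm pays $2(C+X)$. □

**Theorem 3.5.** *For arbitrary delay costs and any $h\ge0$, Hourglass$(\sqrt2-1)$ is $(2+\sqrt2)$-competitive.*

*Proof.* Lemma 3.3(a) and (1) give $X\le\theta|S|\le\theta N^*$.

At most $N^*$ blocks $I_i$ contain an item at which OPT releases, and each of them has $c_i\le\theta$. For any other block, the items of bin $i$ are pending in OPT for at least as long as in Hourglass. So OPT has waiting cost at least $c_i$ during $T_i$. Hence $C\le\theta N^*+W^*$, and Lemma 3.2 gives

$$\mathrm{ALG}\le(3+\theta)N^*+(1+1/\theta)W^*.$$

For $\theta=\sqrt2-1$ both coefficients equal $2+\sqrt2$. □

## 4. Two-bin algorithm

For $a>0$ define

$$\rho(a)=1+\frac{a+\sqrt{a^2+4}}2,\qquad\text{so that}\qquad(\rho(a)-1)(\rho(a)-1-a)=1.$$

Note that $\rho(2)=2+\sqrt2$. A second bin lets us replace the Next-Fit constant 2 by $17/10$. We combine the phases of [3, 4] with the bounded-space Best-Fit rule of Csirik and Johnson [8].

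**Definition 4.1.** *Two-Bin$(\theta)$, where $0<\theta\le1$, works in phases. A phase starts when an item arrives and no bin is open. Each item goes into the fullest open bin in which it fits. If there is none, a new bin is opened, after releasing the fuller bin if two are open. When the waiting cost of the phase reaches $\theta$, all open bins are released and the phase ends.*

We use the classical weights for First-Fit, in the form given by Sgall [9]. An item of size $s$ has weight $w(s)=\frac65s+v(s)$, with the non-decreasing *bonus*

$$v(s)=\begin{cases}0,& s\le\frac16,\\ \frac35\left(s-\frac16\right),&\frac16<s\le\frac13,\\ \frac1{10},&\frac13<s\le\frac12,\\ \frac25,& s>\frac12.\end{cases}$$

Every feasible bin has bonus at most $\frac12$, and so weight at most $\frac{17}{10}$. Indeed, without an item larger than $\frac12$, at most five items have a positive bonus. With such an item, at most two others do, and their bonuses total at most $\frac1{10}$.

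The asymptotic ratio $17/10$ of this packing rule is known [8, 9]. We need its additive term to be at most 1, since that term is paid in every phase.

**Lemma 4.2.** *A phase whose items have total weight $w$ uses at most $w+1$ bins.*

*Proof.* This is trivial for one bin. Otherwise consider the moments at which a new bin $Y$ is opened while another bin $Z$ stays open. Let $m$ be the number of bins released so far in the phase, and $w_0$ their weight. Put $\delta(Z)=\frac35z$ if $Z$ consists of a single item of size $z\le\frac12$, and $\delta(Z)=0$ otherwise. We show that at each such moment

$$w_0+v(Z)+\delta(Z)\ge m. \tag{3}$$

This holds the first time, when $m=0$. Let $e$ be the size of the first item of $Y$. At the next such moment, the fuller of $Y$ and $Z$ has been released, with load $f$, and the other one, $Z'$, stays open. Let $b$ be the total bonus of the items packed into $Y$ and $Z$ from $e$ onwards, including $e$. It suffices to prove

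$$G:=\tfrac65f-1+b\ge\delta(Z)-\delta(Z').$$

*Case $e>\frac12$.* Here $G\ge\frac65f-\frac35\ge0$, which suffices unless $\delta(Z)>0$. So let $Z$ be a single item of size $z\le\frac12$. If $Z$ receives nothing, then $Z'=Z$ and we are done. Otherwise the first item $z'$ that it receives did not fit into the fuller bin $Y$. Then $f>1-z'$ and $f\ge z+z'$, so $f>(1+z)/2$ and $G\ge\frac35z$.

*Case $e\le\frac12$.* The load of $Z$ exceeds $1-e\ge\frac12$, so $\delta(Z)=0$.

Suppose that $Y$ receives a second item $e'$. It did not fit into the fuller bin $Z$. Thus $e,e'>1-f$, and $f\ge e+e'$ gives $f>\frac23$. If $f\ge\frac56$, then $G\ge0$. Otherwise $b\ge2v(1-f)=1-\frac65f$, and again $G\ge0$.

If $Y$ receives no second item, then $Z'=Y$ and $f>1-e$. Since $v(e)\ge\frac35e-\frac15$, we get $G\ge\frac15-\frac65e+v(e)\ge-\frac35e=-\delta(Z')$.

Finally apply (3) at the last opening, when the phase has $m+2$ bins. The two open bins have total load above 1, so $w\ge m+\frac65+v(e)-\delta(Z)$. If $\delta(Z)>0$, then $e>\frac12$ and $v(e)>\delta(Z)$. Hence $w\ge m+1$. □

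**Theorem 4.3.** *For arbitrary delay costs and any $h\ge0$, Two-Bin$(\theta)$ with $\theta=1/(\rho(17/10)-1)$ is 2-bounded and has competitive ratio at most $\rho(17/10)<3.163$.*

*Proof.* Suppose that OPT releases at no item of some phase. Then every item of the phase is pending in OPT from its arrival to the end of the phase. The algorithm has two open bins only when these items have total size above 1, and then OPT has at least two open bins as well. So OPT has waiting cost at least $\theta$ during the phase.

It follows that there are at most $N^*+W^*/\theta$ phases. A phase of weight $w$ costs at most $w+1+\theta$, and the total weight is at most $\frac{17}{10}N^*$. Hence

$$\mathrm{ALG}\le\left(\tfrac{17}{10}+1+\theta\right)N^*+(1+1/\theta)W^*,$$

and both coefficients equal $\rho(17/10)$. □

## 5. Lower bounds

All delay costs in this section are linear in time. A *bundle* $G$ is a list of items that arrive together and have total size $s(G)\le1$. Its total delay rate is $r(G)$.

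To *feed* $G$ is to present it and then wait until the algorithm first releases a bin containing an item of $G$. If this step takes time $\tau$, we call $u=r(G)\tau$ its *delay* and *charge* the algorithm $1+u$. Different steps charge different releases and different items, so the sum of the charges is a lower bound on ALG. The adversary may stop after any step.

Consecutive steps are separated by positive pauses. These can be so short that they add arbitrarily little to every offline solution used below, and we omit them from the formulas.

We first adapt the adversary of Dooly et al. [2] to bilinear costs.

**Proposition 5.1.** *For bilinear costs with any $d,h\ge0$, not both zero, no algorithm has competitive ratio below 2.*

*Proof.* Let $0<\eta\le\frac12$. Feed $m$ single items of total size below 1, with $s_i=\eta s_{i+1}$. If step $i$ takes time $\tau_i$, put $\Sigma=\sum_i(ds_i+h)\tau_i$. Counting holding costs as well, $\mathrm{ALG}\ge m+\Sigma$. Using $m$ bins gives $\mathrm{OPT}\le m$, and using one bin gives $\mathrm{OPT}\le1+(1+2\eta)\Sigma$.

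If $\mathrm{OPT}\le m/2$, the ratio is at least 2. Otherwise it is at least $1+(1-2/m)/(1+2\eta)$. Let $m\to\infty$ and $\eta\to0$. □

### 5.1. Rates that are not proportional to size

A rate function that is not proportional to size yields two bundles $P$ and $Q$ of equal size and different rates. We will force the algorithm to ship the cheap bundle $P$ early. An offline solution can then ship $Q$ in its place and let $P$ wait. The next lemma supplies the bundles.

**Lemma 5.2.** *Suppose that $\varphi(s)/s$ is not constant on $(0,1)$. Then there is a constant $K\ge1$ such that, for all $m\ge2$ and $\eta>0$, there are an item $z$ and bundles $P,Q,F,E,G_1,\dots,G_m$ with the following properties. Time is scaled so that $r(P)=1$.*

(a) *$s(P)=s(Q)=1-s(F)$, and $z,P,E,G_1,\dots,G_m$ fit together into one bin.*

(b) *$r(Q)\ge1+1/K$, $r(F)\le K$ and $r(E)\ge1/K$.*

(c) *$r(z)\le\eta$, $r(z)\le\eta\,r(G_1)$, and $r(G_i)\le\eta\,r(G_{i+1})$ for $i<m$.*

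(d) *If a bin contains $z$ and $P$, then the items of $F$ outside it have total rate at least $1/K$.*

*Proof.* Suppose first that $\liminf_{s\to0}\varphi(s)=0$. A positive additive function on $(0,1)$ is monotone and therefore linear. So there are $a,b>0$ with $a+b<1$ and $\varphi(a+b)\ne\varphi(a)+\varphi(b)$. Of the two bundles with sizes $(a+b)$ and $(a,b)$, let $P$ have the smaller rate and $Q$ the larger.

Let $F$ and $E$ be single items of sizes $1-a-b$ and $(1-a-b)/2$. Choose $K$ to satisfy (b) and $r(F)\ge1/K$. This gives (d), since $F$ does not fit with $z$ and $P$. Finally choose single items $G_m,\dots,G_1,z$, in this order, with sizes at most $s(E)/(m+1)$ and rates small enough for (c).

Otherwise $q\,\varphi(\sigma/q)\to\infty$ as $q\to\infty$, for every $\sigma\in(0,1)$. So bundles of equal items exist with any prescribed size and arbitrarily large rate. Let $z$ have size $\frac14$, and let $P$ be such a bundle of size $\frac14$ with $r(z)\le\eta\,r(P)$. Let $E$ be one copy of $P$, and let $F$ be three copies. Choose $Q$ of size $\frac14$ with $r(Q)\ge2r(P)$. Choose $G_1,\dots,G_m$, in this order, of size $1/(4m)$ and satisfying (c). A bin containing $z$ and $P$ leaves out at least a third of $F$, so $K=3$ works. □

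**Theorem 5.3.** *Let $h=0$ and let the delay costs have rate function $\varphi$. If $\varphi(s)/s$ is constant on $(0,1)$, the optimal competitive ratio is 2. Otherwise there is an $\varepsilon=\varepsilon(\varphi)>0$ such that no algorithm is $(2+\varepsilon)$-competitive, however many bins it keeps open.*

*Proof.* In the first case, release each item of size 1 at once in its own bin, as OPT does, and run Hourglass$(1)$ on the rest. Theorem 3.4 and Proposition 5.1 apply.

In the second case take $K$ from Lemma 5.2. We choose a large $m$ depending on $K$, then a small $\eta\le\frac12$ and the bundles, and lastly a small $\varepsilon\le1$. Put $\delta=2^{-m}$. Constants in $O(\cdot)$ depend only on $K$.

Assume that some algorithm is $(2+\varepsilon)$-competitive. Each instance below consists of at most $m+4$ bundles, counting $z$. So $\mathrm{OPT}\le m+4$, and the charges total at most $3(m+4)$. The terms $\varepsilon\,\mathrm{OPT}$ and $O(\eta)\cdot(\text{total charges})$ can therefore be made as small as we wish compared with $\delta$.

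*Claim.* Suppose that at the end of a step the charges total $A$, and some offline solution has paid $C_0$ and has nothing pending except possibly $z$. Let $u_1$ be the delay obtained if $G_1$ is fed next. Then

$$A\le2C_0+O(\delta)\qquad\text{and}\qquad A+1-u_1\le2C_0+O(\delta). \tag{4}$$

To prove this, feed $G_1,\dots,G_m$, with delays $u_1,\dots,u_m$. If we stop after $G_j$, the offline solution can collect everything in one bin and release it when $G_j$ arrives. By (c), it pays at most $(1+2\eta)u_i$ during each step $i<j$. Hence

$$A+\sum_{i\le j}(1+u_i)\le2\Big(C_0+1+\sum_{i<j}u_i\Big)+\delta\qquad(1\le j\le m).$$

Put $\sigma_j=2C_0-A+\delta-\sum_{i\le j}(1-u_i)$. The inequality reads $u_j-1\le\sigma_{j-1}$. It follows that $\sigma_j=\sigma_{j-1}+u_j-1\le2\sigma_{j-1}$ and that $\sigma_{m-1}\ge-1$. Thus $\sigma_1\ge-4\delta$ and $\sigma_0\ge-2\delta$, which proves (4).

*Stage 1: $z$ and $P$ share a bin.* Present $z$ and $P$ at time 0, and suppose that the algorithm uses more than one bin for them. Let $\mu$ be the least rate of any of these items. If nothing else arrives and the last release is at time $t$, then $2+\mu t\le2+\varepsilon$. Now present $E$ just after $t$. The algorithm pays at least 3, while $\mathrm{OPT}\le1+2\varepsilon/\mu$. This is impossible for small $\varepsilon$.

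*Stage 2: two bins are released almost at once.* Present $F$, also at time 0. The total size now exceeds 1. Wait until the time $\tau$ of the algorithm's second release.

Before $\tau$, either $P$ is pending, or its bin is the only one released. In the latter case (d) applies. So we may charge $A=2+\tau/K$ for everything so far. An offline solution releases $P\cup F$ at time 0 and keeps $z$, paying $C_0\le1+\eta\tau$. The first part of (4) gives $\tau=O(\delta)$.

*Stage 3: $Q$ is released almost at once.* Feed $Q$ at time $\tau$, and let its delay be $u_Q$. The charges now total at least $3+u_Q$. This step lasts at most $\kappa u_Q$, where $\kappa=K/(K+1)$.

From now on the offline solutions put $F\cup Q$ into one bin, released at time $\tau$, and put $z$ and $P$ into another. Their delay cost up to time $\tau$ is at most $(K+2)\tau=O(\delta)$.

One such solution releases the second bin at time $\tau$ too. It has $C_0=2+O(\delta)$, so the second part of (4) gives

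$$u_Q-u_1\le O(\delta).$$

Now suppose that the input ends with $G_1$. Another solution keeps $z$ and $P$ until $G_1$ arrives and releases them together. It pays at most $2+\kappa u_Q+O(\delta)$, against charges of at least $4+u_Q+u_1$. Hence

$$u_Q+u_1\le2\kappa u_Q+O(\delta).$$

Adding the two inequalities gives $2(1-\kappa)u_Q\le O(\delta)$, so $u_Q=O(\delta)$.

*Stage 4: the contradiction.* The value $u_Q$ does not depend on later arrivals. After $Q$, feed $E$ instead, and let its delay be $u_E$. Keeping $z$ and $P$ until $E$ arrives gives an offline cost of $2+O(\delta)$. The charges are at least $4+u_E$, so $u_E=O(\delta)$. By (b), this step lasts at most $Ku_E=O(\delta)$.

Finally feed $G_1$. The charges reach 5. Keeping $z$, $P$ and $E$ until $G_1$ arrives still gives an offline cost of $2+O(\delta)$. Thus $5\le4+O(\delta)$, which is false for large $m$. □

### 5.2. Boundedly many open bins

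Let $t_1=2$ and $t_{l+1}=t_l(t_l-1)+1$. Lee and Lee [10] showed that $\pi_\infty=\sum_l1/(t_l-1)=1.6910\ldots$ is the limit for classical bounded-space bin packing. We use their list of items.

**Theorem 5.4.** *Let $D_j(t)=t$ for all items, and fix any $h\ge0$. No 1-bounded algorithm has competitive ratio below $\rho(2)=2+\sqrt2$. For any fixed $k$, no $k$-bounded algorithm has competitive ratio below $\rho(\pi_\infty)>3.155$.*

*Proof.* Let $a^*=2$ in the first case and $a^*=\pi_\infty$ in the second. For every $a<a^*$ and all large $N$, there is a list $L$ with two properties:

- it fits into $N+1$ bins, $N$ of which have free space at least some $\xi>0$;
- the algorithm releases at least $aN$ bins while $L$ is being presented.

For $k=1$, repeat the sizes $1-\xi,\,2\xi$ a total of $N$ times, with $\xi=1/(2N)$. No two consecutive items fit together, so at least $2N-1$ bins are released.

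For general $k$, present $N$ items of size slightly above $1/t_l$ for $l=1,\dots,q$ in turn. Since $\sum_{l\le q}1/t_l<1$, one item of each size fits into a bin with space to spare. The items of size class $l$ occupy at least $N/(t_l-1)$ bins of the algorithm. All but $k$ of these bins are released while that class is presented. It remains to take $q$ and then $N$ large.

Suppose now that the algorithm is $R$-competitive with $1\le R<\rho(a^*)$. Choose $b<a<a^*$ such that

$$\beta:=1-(R-1)(R-1-b)>0,$$

and an integer $M\ge1$ with $(M-1)\beta>R-1-b$.

Present $L$, and then feed bundles $G_1,\dots,G_{MN}$ of total size at most $\xi$. Give $G_i$ so many items that $\eta\,r(G_i)$ exceeds $(N+1)h$ plus the total rate of all earlier items. Let $u_i$ be the delay of step $i$. Let $y_j\ge0$ be the average of the $u_i$ over the $j$th group of $N$ steps.

If we stop after $j$ groups, the algorithm pays at least $N(a+j+y_1+\dots+y_j)$. An offline solution keeps open the $N$ bins of $L$ that have free space. It puts $G_1,\dots,G_{(j-1)N+1}$ into one of them, and each later bundle into a different one. Every bin is released when its last item arrives. This costs at most

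$$N+1+N\sum_{i<j}y_i+\eta\sum_{i\le jN}u_i.$$

Releasing everything on arrival shows that $\mathrm{OPT}\le(M+2)N$, so $\sum_iu_i\le R(M+2)N$. Take $N$ large and $\eta$ small enough that $R/N+\eta R^2(M+2)\le a-b$. Competitiveness then gives $b+j+\sum_{i\le j}y_i\le R\big(1+\sum_{i<j}y_i\big)$, that is,

$$y_j\le R-1-b-\sum_{i<j}\big(1-(R-1)y_i\big)\qquad(1\le j\le M).$$

By induction, $y_j\le R-1-b-(j-1)\beta$. So $y_M<0$, a contradiction. □

## 6. Conclusions and further work

Among constant delay rates determined by item size, and without holding costs, proportional rates are exactly those for which capacity is free. For these rates a single open bin is optimal under any holding rate. For arbitrary delay costs a second bin helps, while any fixed number of further bins gains less than 0.01. Table 1 collects the bounds.

| delay costs | holding rate | open bins | lower bound | upper bound | bound in [1] |
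|---|---|---|---|---|---|
| bilinear, including zero | any | any $k\ge1$, or unlimited | 2 | 2 | 3 |
| non-proportional rate function $\varphi$ | 0 | unlimited | $2+\varepsilon(\varphi)$ | 3.163 | 4 |
| arbitrary | any | 1 | $2+\sqrt2$ | $2+\sqrt2$ | – |
| arbitrary | any | fixed $k\ge2$ | 3.155 | 3.163 | 7 (unlimited bins) |

Table 1: Bounds on the optimal deterministic competitive ratio.

We have not tried to optimise $\varepsilon(\varphi)$, and the exact ratio for known unit rates with unlimited open bins remains open. The negative part of Theorem 5.3 uses both $h=0$ and assignment on arrival. A large holding rate might make capacity free for other rate functions. It would also be interesting to know whether the characterisation persists in the model of [3, 4], where packing may be deferred.

## Appendix A.

The lower bounds remain valid if the definition of competitiveness allows an additive constant. We use the concatenation argument of [1, Appendix A]. No assumption on the memory of the algorithm is needed here, because our bounds apply to whole classes of algorithms.

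**Theorem A1.** *Fix a family of delay costs and a holding rate, and consider either all algorithms or all $k$-bounded ones. If none of them is $R$-competitive, then none satisfies $\mathrm{ALG}\le R'\cdot\mathrm{OPT}+c$ on all instances for constants $R'<R$ and $c$.*

*Proof.* Present an instance on which $\mathrm{ALG}>R\cdot\mathrm{OPT}$, and wait until all bins have been released. The future behaviour of the algorithm is again an algorithm of the same class, so we can repeat. Let $O_1,\dots,O_q\ge1$ be the optimal costs of $q$ such rounds. On their concatenation, $\mathrm{OPT}\le\sum_iO_i$ and $\mathrm{ALG}>R\sum_iO_i$. Hence $\mathrm{ALG}-R'\cdot\mathrm{OPT}>(R-R')q$, which is unbounded. □
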